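# Causal Discovery for Generic Linear Models Is as Hard as Learning with Errors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Causal discovery by conditional independence (CI) tests needs exponentially many tests in the worst case. Some algorithms avoid this cost by using the size of a dependence, and they pay with an extra assumption such as monotone faithfulness. Ideally the extra assumption would, like faithfulness, exclude only a null set of parameters. We show that linear models admit no such assumption, provided that learning with errors is hard. We allow an algorithm to ask for the exact sign of any efficiently computable polynomial of polynomial degree in the population covariances. Every polynomial-time algorithm of this kind fails on a nonempty open set of parameters. This holds even when it must decide only one edge, there are no hidden variables, and the model is strongly faithful and well conditioned. Worst-case hardness does not give this conclusion: we also show that a small generic perturbation of a known rational instance with one missing edge reveals its cut set.

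**Categories and Subject Descriptors**

F.2.2 [**Analysis of Algorithms and Problem Complexity**]; I.2.6 [**Artificial Intelligence**]: Learning

**General Terms**

Algorithms, Theory

**Keywords**

Bayesian networks, partial correlation, faithfulness, generic complexity, lattices

## 1. INTRODUCTION

The SGS and PC algorithms [19] learn a Bayesian network from CI tests under the faithfulness assumption. For linear Gaussian models, faithfulness fails only on a null set of parameters, but both algorithms can take exponential time. TPDA [2] reaches a polynomial number of tests by comparing values of mutual information. The two-phase algorithm of Wang and Chan [20] carries this idea to linear models and searches for cut sets by comparing partial correlations. These two algorithms rely on monotone faithfulness. Chickering and Meek [4] showed that the version used by TPDA conflicts with faithfulness outside a narrow class of graphs.

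That criticism concerns one assumption, and it leaves the underlying question open. Can some better use of the numerical values give a polynomial-time algorithm that is correct for almost all parameters?

Earlier lower bounds do not answer this question. Large-sample learning is NP-hard [3], but the distributions in that proof are not faithful to any DAG on the observed variables [5]. Exponentially many CI tests are necessary under faithfulness [7, 14], but those bounds apply to yes-or-no answers, whereas $O(N^2)$ real numbers determine all partial correlations of $N$ variables. On the positive side, efficient methods restrict the graph [7, 14] or the disturbance variances [10], or they require non-Gaussian disturbances [17].

In this paper we answer the question negatively, assuming the hardness of learning with errors (LWE) [15]. The result has three features: (i) it covers algorithms that evaluate and compare partial correlations, ranks and other algebraic statistics exactly; (ii) it rules out every assumption that holds on a dense set of parameters, including algebraic independence of the parameters; (iii) it holds for strongly faithful, well-conditioned models, which can be learned from polynomially many samples if time is unlimited.

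The difficulty is that a reduction cannot write down a generic model with a missing edge unless it knows the cut set. The missing edge forces one equation on the covariances, and generic solutions of that equation carry information about the cut set (section 5.1). Our reduction never writes the model down. It confines the unknown information to an arbitrarily small correction of one number $t$. An algorithm can see this correction only after it has cancelled $t$ exactly. We make $t$ and the other parameters monomials in random numbers, so that a cancellation implies a short integer relation among the exponents. Detecting such relations solves LWE.

Several ingredients have precedents. The model of computation follows the idea of Koiran's weak real machines [11]. Hiding a missing edge in a clique is the usual source of lower bounds for CI tests [7, 14]. Placing a linear system in exponents resembles the witness encryption scheme of [9], and our analysis of it resembles generic group arguments [18]. Symbolic perturbation comes from computational geometry [6].

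Section 2 gives the definitions and the main theorem. Section 3 describes the reduction. Section 4 bounds its running time and proves it correct. Section 5 discusses the reach of the theorem, and section 6 concludes.

## 2. GENERIC CAUSAL DISCOVERY

### 2.1 Preliminaries

**Definition 2.1** A **linear SEM** on a DAG $G$ with $N$ vertices is a system $x_b=\sum_{a\to b}c_{ba}x_a+e_b$ whose disturbances are independent and have finite positive variances. Its **parameters** are the coefficients and these variances. For its covariance matrix $\Sigma$ we write
$$\sigma_{ab\cdot C}=\Sigma_{ab}-\Sigma_{aC}\Sigma_{CC}^{-1}\Sigma_{Cb},\qquad \rho_{ab\cdot C}=\frac{\sigma_{ab\cdot C}}{\sqrt{\sigma_{aa\cdot C}\,\sigma_{bb\cdot C}}}.$$

**Definition 2.2** The parameters are **regular** if all coefficients are positive, all eigenvalues of $\Sigma$ lie in $(1/2,2)$, and $|\rho_{ab\cdot C}|>N^{-10}$ whenever $C$ does not d-separate $a$ and $b$. The last condition is strong faithfulness [21]. The regular parameters form an open set $\Omega_G$.

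**Definition 2.3** The **sign oracle** of $\Sigma$ receives a polynomial $Q$, with rational coefficients, in the entries of a symmetric matrix. It returns the exact sign of $Q(\Sigma)$, which is $-1$, $0$ or $1$.

An **efficient algorithm** is a randomized Turing machine with this oracle that halts within $T(N)$ steps and asks only about polynomials of degree at most $T(N)$. Here $T(N)\ge N$ is an increasing polynomial. Each query is written as a binary program that evaluates $Q$ exactly at rational matrices, in time bounded by a fixed polynomial in $N$ and the bit length of the matrix.

**Remark 2.1** Squared partial correlations are ratios of products of determinants. An efficient algorithm can therefore test them for zero and compare them exactly, which covers the heuristic algorithm of [20]. It can also compute ranks and test tetrad constraints. For regular models it can read polynomially many digits of $\Sigma$ by binary search and pass them to any polynomial-time procedure. Some form of access to real numbers is needed to pose our question, since rational matrices form a null set.

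**Definition 2.4** Fix an integer $c\ge1$ and let $q$ be the least prime with $q\ge n^c$. Let $B\in\mathbb Z_q^{n\times n}$ and $b\in\mathbb Z_q^n$ be uniform. Let the entries of $z,e\in\mathbb Z^n$ be independent $N(0,4n)$ variables rounded to the nearest integer. The **LWE assumption** says that there is no $c$ for which a randomized polynomial-time algorithm distinguishes $(B,\,Bz+e \bmod q)$ from $(B,b)$ with advantage at least $0.1$ for all large $n$.

**Remark 2.2** This is the standard assumption with polynomial modulus, in the short-secret form of [1]. By [1, 15], its failure would give a polynomial-time quantum algorithm that approximates the length of the shortest vector of every lattice within a polynomial factor.

### 2.2 Main Theorem and Framework of the Reduction

Fix two vertices $u$ and $v$. Call a DAG **nearly complete** if every pair of vertices other than $\{u,v\}$ is adjacent.

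**Theorem 2.1** Suppose that the LWE assumption holds, and let $\mathcal A$ be an efficient algorithm for deciding whether $u$ and $v$ are adjacent. For infinitely many $N$ there are a nearly complete DAG $G$ on $N$ vertices and a nonempty open subset of $\Omega_G$ on which $\mathcal A$ is correct with probability less than $2/3$.

A deterministic algorithm is simply wrong on that open set. Since the set has positive measure and meets every dense set, we obtain the following consequence.

**Corollary 2.1** Under the LWE assumption, no efficient algorithm recovers the skeleton of every DAG for almost all parameters. More generally, no assumption that holds on a dense set of parameters of each DAG suffices for efficient recovery, even together with regularity.

The proof passes through a problem about integer equations.

**Definition 2.5** Let $A\in\mathbb Z^{n\times m}$ and $s\in\mathbb Z^n$, where $m\le n^2$ and all entries have absolute value at most $H$, with $1\le H\le 2^n$. The pair $(A,s)$ is **solvable** if $Ax=s$ for exactly one $x\in\{0,1\}^m$. It is **$D$-unsolvable** if $js\ne Ay$ for all integers $1\le j\le D$ and all $y\in\mathbb Z^m$ with $\|y\|_\infty\le D$.

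The reduction runs $\mathcal A$ against a simulated oracle, which may stop and raise an alarm. It rests on three facts, proved in section 4.

(I) In both cases of definition 2.5 there is a regular model that is generic with respect to all possible queries. In this model $u$ and $v$ are nonadjacent exactly when $(A,s)$ is solvable.

(II) Until an alarm is raised, the simulated answers are the true answers for this model.

(III) If $(A,s)$ is $2T(N)$-unsolvable, an alarm is unlikely.

## 3. THE REDUCTION

### 3.1 Covariance Matrices from Integer Equations

We first apply the textbook reduction from satisfiability to independent set. Take a Boolean circuit of fan-in two and size polynomial in $n$ that checks $Ax=s$. Create one **layer** of **labels** for each input and each gate:

- The layer of input $i$ has the two labels "$x_i=0$" and "$x_i=1$".
- The layer of a gate has one label for each assignment to its wires that is consistent with the gate. For the output gate we keep only the assignments with output 1.

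Two labels **conflict** if they give different values to the same wire. In particular, distinct labels in one layer conflict. Let $\ell$ be the number of layers. A **selection** is a set of $\ell$ labels without conflicts. It has one label in each layer, and selections correspond bijectively to Boolean solutions of $Ax=s$.

The vertices of our models are $u$, $v$ and the labels. After padding the circuit, their number satisfies $\max(n,10)\le N\le n^{c_0}$ for large $n$, where $c_0$ is an absolute constant.

Put $\varepsilon=N^{-3}$ and $\kappa=\varepsilon/(1+(\ell-1)\varepsilon)$. Let $Y_0,\dots,Y_\ell$ be unit vectors with pairwise inner products $\varepsilon$, and let $\xi_k=Y_0+\dots+Y_k$. Introduce variables $\theta=(\theta_1,\dots,\theta_m)$ and $\tau$. Give the label "$x_i=1$" the weight $w_a=\theta_i$, and give every other label the weight $w_a=1$. Define
$$X_u=Y_0,\qquad X_a=\xi_k-w_a\xi_{k-1}\ \ (a\text{ in layer }k),\qquad X_v=\kappa(\xi_\ell-\tau Y_0).\tag{1}$$

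Let $\Sigma(\theta,\tau)$ be the Gram matrix of these vectors, with two changes: the $(v,v)$ entry is set to $1$, and the entry of each conflicting pair is set to $2\varepsilon$.

The entries of $\Sigma(\theta,\tau)$ are polynomials of total degree at most 2 with rational coefficients. They are affine in $\tau$, and $\tau$ occurs only in row and column $v$.

### 3.2 Simulating the Sign Oracle

Write $T=T(N)$ and $M=2^{T+10}T^2NnH$. For a vector $r$ and $y\in\mathbb Z^n$, write $r^y=\prod_k r_k^{y_k}$. Write $r^A=(r^{A_1},\dots,r^{A_m})$, where $A_i$ is column $i$ of $A$.

**Algorithm 1: Reduction**

```
Data:   a pair (A, s) and an efficient algorithm 𝒜
Result: accept or reject
begin
    Build the labels and the matrix Σ(·,·) of section 3.1;
    for k = 1 to n do
        draw i_k uniformly from {1,...,M};
        r_k = 1 + i_k / (2 n H N^13 M);
    end for
    θ = r^A;  t = r^s;
    Draw a symmetric matrix R whose entries on and above the
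        diagonal are independent and uniform on {1,...,M};
    Run 𝒜, replying to each query Q with Answer(Q);
    if an alarm is raised or 𝒜 outputs "nonadjacent"
        then accept else reject;
end
```

**Algorithm 2: Answer(Q)**

```
begin
    Compute p(δ,τ) = Q(Σ(θ,τ) + δR) as a polynomial in δ and τ;
    if p is the zero polynomial then return 0;
    Let p_k(τ) be the first nonzero coefficient of p in powers of δ;
    if p_k(t) ≠ 0 then return the sign of p_k(t);
    else raise an alarm and stop 𝒜;
end
```

## 4. COMPLEXITY ANALYSIS AND CORRECTNESS PROOF

### 4.1 Complexity Analysis

The rational numbers $\theta_i$ and $t$ have $O(nH\log M)$ bits, and $\log M=O(T+\log H)$. The polynomial $p$ has degree at most $T$ in each of its two variables. It can therefore be found by interpolation from $(T+1)^2$ evaluations of $Q$ at rational matrices. There are at most $T$ queries. Hence algorithm 1 is an ordinary randomized algorithm, with no oracle, whose running time is polynomial in $n$ and $H$.

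The bound $N\le n^{c_0}$ does not depend on $H$. This will allow us to choose the LWE modulus after $\mathcal A$ is fixed.

### 4.2 Correctness Proof

Suppose that the conclusion of theorem 2.1 fails for $\mathcal A$. Then:

> $(*)$ For all large $N$ and all nearly complete $G$, the parameters at which $\mathcal A$ is correct with probability at least $2/3$ are dense in $\Omega_G$.

We take $n$ large throughout. Let $\mathcal Q$ be the set of polynomials that $\mathcal A$ can query on $N$ vertices. Each is described by at most $T$ bits, so $|\mathcal Q|\le2^{T+1}$.

We use the Schwartz–Zippel lemma [16]: a nonzero polynomial of total degree $d$ vanishes with probability at most $d/M$ at a point whose coordinates are independent and uniform on sets of size $M$. Matrix norms are operator norms. Let $\Sigma^*=\Sigma(\mathbf 1,1)$.

**Lemma 4.1** Let $\Sigma$ be symmetric with $\|\Sigma-\Sigma^*\|\le\varepsilon^3/10$. Then its eigenvalues lie in $(1/2,2)$, we have $\Sigma_{uv}>0$, and:

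(i) $\rho_{ab\cdot C}>N^{-10}$ whenever $\{a,b\}\ne\{u,v\}$;

(ii) $|\rho_{uv\cdot C}|>N^{-10}$ whenever $C$ is not a selection.

**Proof:** We begin with $\Sigma^*$. Put $g(c)=c\varepsilon^2/(1+(c-1)\varepsilon)$. The diagonal entries of $\Sigma^*$ are 1. Its $(u,v)$ entry is $g(\ell)\in(0,\varepsilon]$, conflicting pairs have entry $2\varepsilon$, and all other entries equal $\varepsilon$. Its eigenvalues are within $2N\varepsilon\le0.02$ of 1, so every principal submatrix has an inverse of norm at most 2. For $\{a,b\}\ne\{u,v\}$ this gives
$$\sigma_{ab\cdot C}\ge\varepsilon-2N(2\varepsilon)^2\ge\varepsilon/2.$$

Now let $C$ be a set of $c$ labels with $h$ conflicting pairs. Write $\Sigma^*_{CC}=F+\varepsilon K$, where $F=(1-\varepsilon)I+\varepsilon\mathbf 1\mathbf 1'$ and $K$ is the adjacency matrix of the conflicts. We have $F^{-1}\mathbf 1=\mu\mathbf 1$ with $\mu=1/(1+(c-1)\varepsilon)$. The identity
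$$(F+\varepsilon K)^{-1}=F^{-1}-\varepsilon F^{-1}KF^{-1}+\varepsilon^2F^{-1}K(F+\varepsilon K)^{-1}KF^{-1}$$
gives $\sigma_{uv\cdot C}=g(\ell)-g(c)+\Delta$, where
$$\Delta=2h\mu^2\varepsilon^3-\mu^2\varepsilon^4\,(K\mathbf 1)'(\Sigma^*_{CC})^{-1}(K\mathbf 1).$$
Since $\|K\mathbf 1\|^2\le2hN$,
$$2h\mu^2\varepsilon^3(1-2N\varepsilon)\le\Delta\le2h\mu^2\varepsilon^3\le\varepsilon^2/N .$$

If $c\ne\ell$, then
$$|g(\ell)-g(c)|=\frac{\varepsilon^2(1-\varepsilon)\,|\ell-c|}{(1+(\ell-1)\varepsilon)(1+(c-1)\varepsilon)}\ge0.9\,\varepsilon^2,$$
so $|\sigma_{uv\cdot C}|\ge0.8\,\varepsilon^2$. If $c=\ell$ and $C$ is not a selection, then $h\ge1$ and $\sigma_{uv\cdot C}=\Delta\ge\varepsilon^3$. Thus at $\Sigma^*$ every partial covariance in (i) and (ii) has absolute value at least $\varepsilon^3$.

Let $\eta=\varepsilon^3/10$. In the semidefinite order, $(1-2\eta)\Sigma^*\preceq\Sigma\preceq(1+2\eta)\Sigma^*$. Schur complements preserve this order, so each partial covariance of $\Sigma$ differs from that of $\Sigma^*$ by at most $3\eta$. The partial covariances above therefore keep their signs and have absolute value at least $0.7N^{-9}$. Residual variances are at most $1.1$, and the claims follow. ∎

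**Lemma 4.2** Let $S$ be the selection corresponding to a solution $x$. Whenever $\Sigma(\theta,\tau)$ is positive definite, it satisfies
$$\sigma_{uv\cdot S}=\kappa\,(\theta^x-\tau)\,\sigma_{uu\cdot S}.$$

**Proof:** The set $S$ has no conflicts, so all entries in these two partial covariances are inner products of the vectors (1). Modulo the span of $\{X_a:a\in S\}$ we have $\xi_k\equiv w_a\xi_{k-1}$, where $a$ is the label of $S$ in layer $k$. Hence $\xi_\ell\equiv\theta^xX_u$ and $X_v\equiv\kappa(\theta^x-\tau)X_u$. Now take the inner product with the component of $X_u$ orthogonal to that span. ∎

From here on, let $\Sigma_0=\Sigma(r^A,t)$ with $t=r^s$. The choice of $r$ gives $|\log r^{A_i}|,|\log t|\le N^{-13}/2$, so these numbers lie within $N^{-13}$ of 1. Each vector in (1) therefore lies within $N^{-12}$ of its value at $(\mathbf 1,1)$, which has norm at most 1. Consequently
$$\|\Sigma_0-\Sigma^*\|\le3N^{-11}<\varepsilon^3/10 .\tag{2}$$

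**Proposition 4.1** Suppose that $Ax=s$ has at most one Boolean solution. There are numbers $\tau_\delta$, tending to $t$ as $\delta\to0$, such that for all small $\delta>0$ the matrix
$$\Sigma_\delta=\Sigma(r^A,\tau_\delta)+\delta R$$
is the covariance of a regular model on a nearly complete DAG. In this DAG, $u$ and $v$ are nonadjacent exactly when a solution exists. Moreover, for all but a $0.01$ fraction of the choices of $R$, and all small $\delta>0$, algorithm $\mathcal A$ is correct on $\Sigma_\delta$ with probability at least $2/3$.

**Proof:** Given a positive definite matrix and an ordering, regressing each variable on its predecessors yields a linear SEM with that covariance. The coefficient of $a$ in the equation for $b$ has the sign of $\sigma_{ab\cdot C}$, where $C$ consists of the other predecessors of $b$.

*No solution.* Set $\tau_\delta=t$, and let $G$ be a complete DAG whose ordering begins with $u,v$. There is no selection. By (2) and lemma 4.1, $\Sigma_\delta$ comes from regular parameters on $G$ when $\delta$ is small. In this case put $\tilde Q=Q$ for each $Q\in\mathcal Q$.

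*One solution.* Let $x$ be the solution and $S$ its selection. Let $G=G_S$ be the complete DAG in the order $S$, $u$, $v$, remaining labels, with the edge $u\to v$ removed. For a symmetric matrix $W$, let $f(W)$ be the minor with rows $(u,S)$ and columns $(v,S)$. On positive definite matrices $f=\sigma_{uv\cdot S}\det W_{SS}$. In particular, $f$ vanishes on every covariance matrix of $G_S$.

Write $\Sigma(r^A,t+\lambda)=\Sigma_0+\lambda E$. The matrix $E$ is supported on row and column $v$, so it affects only one column of the minor. Thus
$$f(W+\lambda E)=f(W)+\lambda f_1(W)$$
for a polynomial $f_1$ of degree at most $N-2$. For $\theta=r^A$ we have $\theta^x=r^{Ax}=t$. Lemma 4.2 therefore gives $f(\Sigma_0)=0$ and $f_1(\Sigma_0)\ne0$. Where $f_1\ne0$, define
$$\pi(W)=W-\frac{f(W)}{f_1(W)}\,E .$$
Then $f(\pi(W))=0$, and $\pi(W)=W$ whenever $f(W)=0$.

Set $\Sigma_\delta=\pi(\Sigma_0+\delta R)$. This matrix has the stated form with $\tau_\delta\to t$, and it satisfies $\sigma_{uv\cdot S}=0$. Since $S$ is the only selection, (2) and lemma 4.1 show that it comes from regular parameters on $G_S$ when $\delta$ is small. In this case put $\tilde Q=f_1^{\,T}\cdot(Q\circ\pi)$, which is a polynomial of degree at most $TN$.

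*Genericity in both cases.* The polynomials $\tilde Q$ do not depend on $R$. Except with probability $2^{T+1}TN/M<0.01$, every $\tilde Q$ that is not identically zero satisfies $\tilde Q(\Sigma_0+R)\ne0$. Assume this event, and consider $Q\in\mathcal Q$.

- If $\tilde Q\not\equiv0$, then $\tilde Q(\Sigma_0+\delta R)$ is a nonzero polynomial in $\delta$. Hence $Q(\Sigma_\delta)\ne0$ for all small $\delta>0$.
- If $\tilde Q\equiv0$, then $Q$ vanishes on all covariance matrices of $G$ in a neighborhood of $\Sigma_0$.

The set $\mathcal Q$ is finite. So for small $\delta>0$, the parameters of $\Sigma_\delta$ have a neighborhood in $\Omega_G$ on which every query has constant sign. The output distribution of $\mathcal A$ is the same throughout this neighborhood. By $(*)$, the neighborhood contains a point at which $\mathcal A$ is correct with probability at least $2/3$. The same therefore holds at $\Sigma_\delta$. ∎

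The reduction does not know $\tau_\delta$, which depends on $S$. The next proposition shows that it does not need to.

**Proposition 4.2** For all small $\delta>0$ and all $Q\in\mathcal Q$, Answer$(Q)$ either raises an alarm or returns the sign of $Q(\Sigma_\delta)$.

**Proof:** We have $Q(\Sigma_\delta)=p(\delta,\tau_\delta)$. If $p$ is the zero polynomial, the answer 0 is correct. Otherwise $\delta^{-k}p(\delta,\tau_\delta)\to p_k(t)$ as $\delta\to0$. When there is no alarm this limit is nonzero, and it determines the sign for small $\delta>0$. Since $\mathcal Q$ is finite, one bound on $\delta$ serves all queries. ∎

**Lemma 4.3** Let $(A,s)$ be $D$-unsolvable, let $P(\theta,\tau)$ be a polynomial of total degree at most $D$, and let $\zeta=(\zeta_1,\dots,\zeta_n)$ be indeterminates. If $P(\zeta^A,\tau)\not\equiv0$, then the Laurent polynomial $P(\zeta^A,\zeta^s)$ is not identically zero.

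**Proof:** Write $P(\zeta^A,\tau)=\sum_{j=0}^D\tau^jP_j(\zeta)$, where some $P_j$ is nonzero. Every monomial of $\zeta^{js}P_j(\zeta)$ has exponent $js+Ay$ for some $y\in\{0,\dots,D\}^m$. If the terms with indices $j>j'$ shared a monomial, we would have $(j-j')s=A(y'-y)$, which definition 2.5 excludes. So different terms cannot cancel. ∎

**Proposition 4.3** If $(A,s)$ is $2T$-unsolvable, an alarm is raised with probability at most $0.01$.

**Proof:** Fix $R$. For $Q\in\mathcal Q$ and $0\le k\le T$, let $P_{Q,k}(\theta,\tau)$ be the coefficient of $\delta^k$ in $Q(\Sigma(\theta,\tau)+\delta R)$, with $\theta$ and $\tau$ treated as indeterminates. This polynomial has degree at most $2T$ and does not depend on $r$.

An alarm means that, for some pair $(Q,k)$, the polynomial $P_{Q,k}(r^A,\tau)$ is nonzero but $P_{Q,k}(r^A,r^s)=0$. The first condition implies $P_{Q,k}(\zeta^A,\tau)\not\equiv0$. By lemma 4.3, $r$ is then a zero of the nonzero Laurent polynomial $P_{Q,k}(\zeta^A,\zeta^s)$.

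Every exponent in this Laurent polynomial lies in $[-2TH,2TH]$. After multiplication by a monomial, it is a polynomial of total degree at most $4nTH$. A union bound over all pairs $(Q,k)$, which also covers adaptive choices of queries, bounds the probability by
$$2^{T+1}(T+1)\cdot\frac{4nTH}{M}<0.01 .\qquad∎$$

**Proposition 4.4** Algorithm 1 accepts every solvable pair, and rejects every $2T$-unsolvable pair, with probability at least $0.6$.

**Proof:** Compare the simulation with a run of $\mathcal A$ on $\Sigma_\delta$ that uses the same random bits, for $\delta$ small enough for propositions 4.1 and 4.2. The two runs agree until an alarm.

If the pair is solvable, the true run outputs "nonadjacent" with probability at least $2/3-0.01$. Whenever it does, the simulation either gives the same output or raises an alarm, and so it accepts.

If the pair is $2T$-unsolvable, it has no Boolean solution. The true run outputs "adjacent" with probability at least $2/3-0.01$. By proposition 4.3, the simulation rejects with probability at least $2/3-0.02$. ∎

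**Proof of theorem 2.1:** We show that $(*)$ contradicts the LWE assumption. Choose an integer $c_1$ such that $2T(n^{c_0})\le D=n^{c_1}$ for large $n$. Let $\beta$ be the least power of two greater than $2n^2$. Take $c=3c_1+7$ in definition 2.4, so that $q\ge(4\beta D+1)^3$ for large $n$.

Given $(B,b)$ with entries represented in $\{0,\dots,q-1\}$, consider the integer system
$$Bz+e+qw=b,\qquad z,e,w\in[-\beta,\beta)^n.\tag{3}$$
Every integer in $[-\beta,\beta)$ is uniquely a Boolean combination of $1,2,\dots,\beta/2,-\beta$. Substituting these expansions turns (3) into a system $Ax=s$ with $s=b$, $m=O(n\log n)$ and $H=\beta q$. Its Boolean solutions correspond bijectively to the solutions of (3). For large $n$ the size conditions of definition 2.5 hold.

*LWE input.* Suppose $b\equiv Bz+e\pmod q$. With probability $1-o(1)$, all entries of $z$ and $e$ have absolute value at most $n$. The corresponding $w$ then has entries of absolute value at most $n^2+2$, so (3) has a solution.

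Two distinct solutions would differ by a nonzero triple $(z',e',w')$, with entries bounded by $2\beta$, such that $Bz'+e'+qw'=0$. Since $q>2\beta$, this forces $z'\not\equiv0\pmod q$. For each such $z'$, the vector $Bz'$ is uniform modulo $q$. The probability of two solutions is therefore at most $(4\beta+1)^{2n}/q^n=o(1)$. So $(A,s)$ is solvable with probability $1-o(1)$.

*Uniform input.* A relation $js=Ay$ with $1\le j\le D$ and $\|y\|_\infty\le D$ gives
$$jb\equiv Bz'+e'\pmod q$$
with the entries of $z'$ and $e'$ bounded by $2\beta D$. Since $q$ is prime and $j<q$, the vector $jb$ is uniform and independent of $B$. Such a relation exists with probability at most $D(4\beta D+1)^{2n}/q^n=o(1)$. So $(A,s)$ is $2T$-unsolvable with probability $1-o(1)$.

By proposition 4.4, algorithm 1 distinguishes the two inputs with advantage at least $0.2-o(1)$. It runs in polynomial time because $H$ is polynomial in $n$. This contradicts the LWE assumption. ∎

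## 5. DISCUSSION

### 5.1 Worst-Case Hardness Is Not Enough

One might try to prove theorem 2.1 by constructing a hard rational instance and appealing to continuity. The following proposition shows why that fails. Its proof adapts the attack on low-density subset sum in [8, 12].

**Proposition 5.1** Let $\Sigma^\circ$ be a rational covariance matrix faithful to a DAG of the form $G_S$. Let $R$ be a uniformly random unit tangent vector to the hypersurface $\sigma_{uv\cdot S}=0$ at $\Sigma^\circ$, and let $\Sigma_\delta=\Sigma^\circ+\delta R+o(\delta)$. There is an algorithm that, given $\Sigma^\circ$ and the sign oracle of $\Sigma_\delta$, runs in time polynomial in the bit length of $\Sigma^\circ$ and has the following property. With probability at least $0.99$ over $R$, it outputs $S$ for all small $\delta>0$.

**Proof:** Regard symmetric matrices as vectors with $d=N(N+1)/2$ coordinates and the Euclidean norm. Let $\alpha$ and $\gamma$ be the coefficient vectors of the residuals of $u$ and $v$ on $S$. The derivative of $\sigma_{uv\cdot S}$ in direction $R$ is $\alpha'R\gamma$. So the tangent space is $\nu^\perp$ for an integer vector $\nu$. By Cramer's rule we may take $\|\nu\|\le U$, where $U$ depends only on the bit length of $\Sigma^\circ$ and has polynomially many bits.

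The $(a,a)$ coordinate of $\nu$ is proportional to $\alpha_a\gamma_a$. By faithfulness it is nonzero exactly when $a\in S$. It therefore suffices to find a nonzero multiple of $\nu$.

Put $L=2^{d+1}dU$ and $\Lambda=200d^2UL(2L+1)^d$. Binary search on the ratios of the entries of $\Sigma_\delta-\Sigma^\circ$ uses only linear queries. For small $\delta$ it yields an integer vector $p$ with $\|p-\Lambda R\|_\infty\le1$.

The lattice $\{(y,\,y\cdot p):y\in\mathbb Z^d\}$ contains a nonzero vector of length at most $2dU$, obtained from $y=\nu$. The LLL algorithm [13] finds, in polynomial time, a nonzero lattice vector at most $2^d$ times as long as a shortest one. Its first component satisfies $\|y\|\le L$ and $|y\cdot R|\le2dL/\Lambda$.

An integer vector that is not parallel to $\nu$ has a projection of length at least $1/U$ on $\nu^\perp$. It satisfies the last inequality with probability at most $2d^2UL/\Lambda$. A union bound over at most $(2L+1)^d$ vectors shows that $y$ is parallel to $\nu$ with probability at least $0.99$. ∎

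Thus generic numerical values can reveal a cut set, however hard the unperturbed instance is. Our reduction prevents the first step of this attack, the subtraction of $\Sigma^\circ$. Its base matrix $\Sigma_0$ has more digits than the algorithm has time to read, and cancelling $t$ algebraically requires a short integer relation.

### 5.2 Scope of the Theorem

*Sparse graphs.* Fix $\omega>0$. Corollary 2.1 remains true for DAGs of maximum degree at most $N^\omega$. To see this, add polynomially many isolated vertices of variance 1, evaluate $T$ at the new number of vertices, and let $R$ perturb only the diagonal entries of the new vertices. The proofs are unchanged once queries are restricted to matrices with this pattern of zeros.

*The obstacle is computational.* In a regular model, inverse polynomial accuracy in $\Sigma$ determines which partial correlations vanish. Polynomially many Gaussian samples therefore determine the skeleton with high probability. If $\mathrm P=\mathrm{NP}$, one could also search for cut sets in polynomial time, so some complexity assumption is unavoidable in theorem 2.1.

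*Disturbance distributions.* The theorem applies to algorithms based on covariances, whatever the disturbances are. A centered Gaussian model contains no further information. Methods that use non-Gaussianity [17] or equal variances [10] rely on additional structure and do not conflict with the theorem.

## 6. CONCLUDING REMARKS

We have shown that, if LWE is hard, exact numerical information does not give polynomial-time causal discovery for almost all linear models. Any assumption that plays the role intended for monotone faithfulness must exclude an open set of parameters. It must do so even among strongly faithful, well-conditioned models with positive coefficients.

Two limits of the result should be stated. First, queries have polynomial degree. We do not cover machines that perform unlimited repeated squaring of exact real numbers at unit cost. Second, the open set on which an algorithm fails may be very small. We do not prove average-case hardness for a fixed distribution of weights, such as the uniform weights used in the experiments of [20]. We leave both extensions open.
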